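# Overlapping responses can be separated at no asymptotic cost with as many onset schedules as stimuli

Claude

*Autonomous unpublished manuscript*

## Abstract

In additive shape invariant models, the responses to $M$ stimuli are separated by varying the stimulus onsets across observations, usually at random. We ask whether randomization makes good use of a given number $R$ of onset schedules. We first show that overlap multiplies the required sample size by an explicit factor $\Gamma$, which determines the exact minimax constant under small jitter. For two stimuli, randomization is optimal and $\Gamma$ is the Green function of a lattice random walk. For many stimuli, randomization can be arbitrarily far from optimal. A randomized design has $\Gamma\ge R/(R-M+1)$, and $\Gamma=\infty$ when $R=M$. In contrast, for every large $M$ we construct a design with $R=M$ and $\Gamma=1+O(M^{-1/15})$. When $M=q^2+1$ for a prime power $q$, a design based on the affine plane has $\Gamma=1+4/q+O(q^{-2})$. No design has $\Gamma<1$, and no design with $R<M$ has finite $\Gamma$.

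## 1 Introduction

Neural responses often outlast the interval between stimuli, so a recorded spike train mixes several of them. Zhang and Chen (2024) model its intensity as a baseline plus $M$ shifted components. They show that the components are identifiable when a Gram matrix of the onset times is invertible, and they propose randomizing either the onsets or the gaps between them. Their simulations show that the error depends strongly on the number of observations and on the size of the jitter.

Identifiability does not say how much information overlap destroys. The question matters most when many neurons are recorded in few trials, because all neurons then share the same few schedules. Ideally, each trial would be as informative about every component as a trial in which the responses did not overlap. We ask how many schedules this requires, and whether they should be drawn at random.

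For scalar unknowns, the corresponding problem is solved by weighing designs. A Hadamard matrix measures $M$ objects in $M$ weighings with no loss (Hotelling, 1944). However, an experimenter who controls only timing cannot change the sign of a response. A delay acts as a phase that varies with frequency, so one table of delays must serve all frequencies. At frequency zero, every such table gives the all-ones matrix, which has rank one.

In this paper, we show that this obstruction is asymptotically harmless. As $M$ grows, $M$ suitably chosen schedules separate $M$ responses with a vanishing loss of efficiency, however small the jitter. The same number of random schedules has an unbounded loss as the jitter shrinks.

Section 2 defines the cost of overlap, relates it to the minimax risk, and determines when it is finite under randomization. Section 3 introduces the affine plane design. Section 4 extends the construction to every large $M$ and contains the main result, Proposition 4. Section 5 discusses limitations. All proofs are in the Supplementary Materials.

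## 2 The cost of overlap

### 2.1 Model

For $i\in[n]$ and $r\in[R]$, let $N_{i,r}$ be independent Poisson processes with intensity

$$
\lambda_r(t)=a+\sum_{m\in[M]}S^{w_{r,m}}f_m(t), \tag{1}
$$

where $S^vf(t)\equiv f(t-v)$ and each $f_m$ vanishes outside $[0,1]$. We call $\mathbf w=(w_{r,m})\in\mathbb R^{R\times M}$ a *design* and its rows *schedules*.

Model (1) is the model of Zhang and Chen (2024) for $n$ subjects with common components and latencies, the latencies being absorbed into the $f_m$. It also describes a single subject of their mixture model when each schedule is presented $n$ times.

Let $\mathrm j$ be the imaginary unit, and define

$$
\mathbf E(\xi)\equiv\big(e^{-\mathrm j2\pi\xi w_{r,m}}\big)_{r,m},\qquad \mathbf G(\xi)\equiv R^{-1}\mathbf E(\xi)^{\mathsf H}\mathbf E(\xi).
$$

The matrix $\mathbf G(\xi)$ is the Gram matrix in their identifiability condition, for the empirical distribution of the schedules. The diagonal entries of $\mathbf G(\xi)^{-1}$ are the variance inflation factors at frequency $\xi$. We define the *overlap factor* as their average:

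$$
\Gamma(\mathbf w)\equiv\lim_{\epsilon\downarrow0}\Gamma_\epsilon(\mathbf w),\qquad
\Gamma_\epsilon(\mathbf w)\equiv\lim_{X\to\infty}\frac1X\int_0^X\frac1M\operatorname{tr}\{\mathbf G(\xi)+\epsilon\mathbf I\}^{-1}\,\mathrm d\xi. \tag{2}
$$

This factor is unchanged when $\mathbf w$ is rescaled, or when a constant is added to a row or a column. Every value of $\Gamma$ can therefore be realized with onsets arbitrarily close to prescribed times.

The closure $\mathbb H$ of $\{\mathbf E(\xi):\xi\in\mathbb R\}$ is a compact group under entrywise multiplication. Let $\mathbf Z$ follow its Haar distribution, and let $d_m$ be the distance from the $m$-th column of $\mathbf Z$ to the span of the other columns. The Kronecker–Weyl theorem and monotone convergence give

$$
\Gamma(\mathbf w)=\frac RM\,\mathbb E\operatorname{tr}(\mathbf Z^{\mathsf H}\mathbf Z)^{-1}=\frac RM\sum_{m\in[M]}\mathbb E\,d_m^{-2}. \tag{3}
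$$

Thus $\Gamma\ge1$ always, and $\Gamma=\infty$ if $R<M$.

Suppose that the $w_{r,m}$ are integer combinations of rationally independent numbers $t_1,\dots,t_k$. Then the entries of $\mathbf Z$ are the corresponding monomials in independent variables $x_1,\dots,x_k$, each uniform on the unit circle. We call a matrix of such monomials, all with coefficient one, a *delay matrix*. Every design gives a delay matrix, and every delay matrix comes from a design. For a square delay matrix, $\Gamma=\mathbb E\|\mathbf Z^{-1}\|_F^2$.

### 2.2 Minimax risk

Fix an integer $s\ge1$ and $L>0$, and let $\phi_m$ be the Fourier transform of $f_m$. Let $\mathcal F_n$ consist of all $\mathbf f=(f_m)$ that vanish outside $[0,1]$ and satisfy

$$
\sum_m\int|\xi|^{2s}|\phi_m(\xi)|^2\,\mathrm d\xi\le L,\qquad \max_m\|f_m\|_\infty\le1/\log n .
$$

The second restriction makes the Poisson noise asymptotically homoscedastic. Define

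$$
\mathcal R_n(\mathbf w)\equiv\inf_{\hat{\mathbf f}}\sup_{\mathbf f\in\mathcal F_n}\mathbb E\sum_m\|\hat f_m-f_m\|_2^2,\qquad
\psi_n\equiv\{(2s+1)L\}^{\frac1{2s+1}}\Big(\frac{2s}{s+1}\,\frac{aM}{nR}\Big)^{\frac{2s}{2s+1}}.
$$

Here $\psi_n$ is the benchmark of Pinsker (1980) for $M$ curves, each observed in isolation $nR$ times.

**Proposition 1.** *Fix a design $\mathbf w$, and assume that*

- *(A1) the observation window contains all intervals on which the shifted components may be nonzero;*
- *(A2) the baseline $a>0$ is known.*

*Then the following statements hold, including when $\Gamma(\mathbf w)=\infty$.*

- *(P1) For every $\tau>0$, $\ \limsup_{n}\mathcal R_n(\tau\mathbf w)/\psi_n\le\Gamma(\mathbf w)^{2s/(2s+1)}$.*
- *(P2) $\lim_{\tau\downarrow0}\liminf_{n}\mathcal R_n(\tau\mathbf w)/\psi_n=\Gamma(\mathbf w)^{2s/(2s+1)}$.*

Overlap therefore multiplies the required sample size by at most $\Gamma$, and this bound is exact for small jitter. The proof is in Section A.

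### 2.3 Randomized designs

We call a design *randomized* if the differences $w_{r,m}-w_{r,1}$, for $r\in[R]$ and $m\ge2$, have a joint density. This covers both schemes of Zhang and Chen (2024) when the onsets or gaps have densities. Define

$$
\mu_R\equiv\frac{x_1+\dots+x_R}{R},\qquad
\theta_R\equiv\mathbb E\frac1{1-|\mu_R|^2}=\sum_{k\ge0}\mathbb E|\mu_R|^{2k}. \tag{4}
$$

The last sum is the expected number of visits to the origin by the $(R-1)$-dimensional random walk with steps $\mathbf e_r-\mathbf e_{r'}$, where $r$ and $r'$ are independent and uniform on $[R]$. As in Pólya's theorem, it is finite exactly when $R\ge4$. Moreover, $\theta_R=1+R^{-1}+O(R^{-2})$; see Lemma 1.

**Proposition 2.** *Let $2\le M\le R$.*

- *(P3) Every design has $\Gamma\ge\theta_R\ge1+R^{-1}$. If $M=2$, a randomized design has $\Gamma=\theta_R$ almost surely.*
- *(P4) For a randomized design, $\Gamma$ almost surely equals a constant that depends only on $M$ and $R$. This constant is at least $R/(R-M+1)$, and it is finite if and only if $R\ge\max(M+1,4)$.*

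For two stimuli, randomization is thus optimal, and four schedules are necessary and sufficient for a finite factor. For many stimuli, $M+1$ random schedules cost a factor of at least $(M+1)/2$. Drawing several designs and keeping the best does not reduce $\Gamma$, since almost all draws give the same value. The proof is in Section B.

### 2.4 Connections with existing designs

Three lines of work are close to our question.

Firstly, stimulus timing has been optimized for functional imaging (Dale, 1999; Cheng and Kao, 2015) and for evoked potentials (Bardy et al., 2014). In these designs, stimuli recur within a long sequence and each response has finitely many parameters. In (1), each stimulus occurs once per schedule and the responses are nonparametric.

Secondly, pure delays are used to encode simultaneous sources. Gong et al. (2015) imitate the signs of a Hadamard matrix by half-period delays, which is exact at the central frequency. Wittsten et al. (2018) prove that periodic delays maximize the region in which seismic sources can be separated exactly, a criterion that does not involve noise.

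Lastly, Dong and Rudelson (2024) construct well-conditioned sign matrices of all orders, and Alexeev et al. (2025) show that the condition number can tend to one. Such a matrix prescribes $\mathbf E(\xi)$ at one frequency. The associated design with two delay values has $\Gamma=\infty$, because $\mathbb H$ is then a circle and $d_m$ vanishes at least linearly at its identity. We need a whole torus of matrices that contains the all-ones matrix and whose typical member is nearly Hadamard. We are not aware of an earlier construction with this property.

## 3 Affine plane designs

### 3.1 Design

Let $q$ be a prime power and $M=R=q^2+1$. Index both schedules and stimuli by the points of $\mathbb F_q^2$ and one extra symbol $\star$. Choose a delay $t_d$ for each slope $d\in\mathbb F_q$, and set

$$
w_{r,m}\equiv
\begin{cases}
t_d,&\text{if } r,m\in\mathbb F_q^2 \text{ are distinct and the line through them has slope } d\in\mathbb F_q,\\
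0,&\text{otherwise.}
\end{cases} \tag{5}
$$

The second case covers the diagonal, pairs on a vertical line, and the row and column indexed by $\star$.

Functions that are constant on the lines through a point, and their Fourier transforms, are familiar from the partial spread construction of Dillon (1974). What we add is a choice of diagonal and border under which arbitrary phases can be used with almost no risk of singularity.

### 3.2 Efficiency

**Proposition 3.** *The design (5) has the following properties.*

- *(P5) If $q\ge5$ and the $t_d$ are rationally independent, then $\Gamma$ is finite and*

$$
\Gamma=\frac{q\,\theta_{q-1}}{q-1}+\frac{(q-1)\theta_q}{q^2}+\frac{(1+2q^2)\theta_q}{q^2(q-1)^2}+\frac{1+q^2(\theta_q-1)}{(q-1)^2}
=1+\frac4q+O(q^{-2}). \tag{6}
$$

- *(P6) For arbitrary $t_d$, put $\mu(\xi)\equiv q^{-1}\sum_de^{-\mathrm j2\pi\xi t_d}$. At each frequency with $|\mu(\xi)|\le\rho<1$,*

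$$
\frac1M\operatorname{tr}\mathbf G(\xi)^{-1}\le\frac{1+2\rho^2+5(q-1)^{-2}}{(1-\rho)^2}.
$$

The proof is in Section C. It shows that $\mathbf Z$ is singular only when all $q$ phases $x_d$ coincide, which is a set of codimension $q-1$. A square randomized design with $M\ge3$ is singular on a set of codimension two, and this is why its factor is infinite.

Statement (P6) needs no irrational delays. If the $t_d$ are $0,\tau/q,\dots,(q-1)\tau/q$, then $|\mu(\xi)|\le(2\tau|\xi|)^{-1}$ for $0<\tau|\xi|\le q/2$. The variance inflation is then close to one throughout the band $1\ll\tau|\xi|\le q/2$.

## 4 Designs for any number of stimuli

Let $\Gamma^*(M,R)$ be the infimum of $\Gamma(\mathbf w)$ over $\mathbf w\in\mathbb R^{R\times M}$. We can now state the main result.

**Proposition 4.** *There is an absolute constant $C$ such that the following statements hold.*

- *(P7) For all $R\ge1153$ and $2\le M\le R$,*

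$$
1+R^{-1}\le\Gamma^*(M,R)\le1+CR^{-1/15}.
$$

- *(P8) If $R=q^2+1$ for a prime power $q\ge5$, the upper bound improves to $1+4/q+Cq^{-2}$ for all $M\le R$.*

In particular, $\Gamma^*(M,M)\to1$, whereas $\Gamma^*(M,M-1)=\infty$. For large $M$, the fewest schedules that permit a finite cost already make the cost negligible. Together with Proposition 2, this shows that the least $R$ with $\Gamma^*(M,R)<\infty$ is $4$ for $M\in\{2,3\}$, is $M$ or $M+1$ for every $M\ge4$, and is $M$ for $M\ge1153$.

The construction uses two operations. *Gluing* (Lemma 2) joins plane designs along their borders. It reaches every large order, with a factor that is at most polylogarithmic. A *truncated product* (Lemma 3) combines designs of orders $b$, $b+1$, $c$ and $u\le c$ into one of order $bc+u$. It is modeled on the product of Diţă (2004) for complex Hadamard matrices and the construction of Wilson (1974) for orthogonal Latin squares.

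We take $b$ and $c$ to be orders of plane designs, and use glued designs for the orders $b+1$ and $u$. When $b$ is large and $u/c$ is small, the glued designs contribute little to the factor. The details are in Section D.

## 5 Discussion

We have shown that, with many stimuli, structured onsets remove almost the entire cost of overlap with the minimum number of schedules, while random onsets do not. Several questions remain.

First, the order of $\Gamma^*(M,M)-1$ is not determined. Along $M=q^2+1$, it lies between $M^{-1}$ and a multiple of $M^{-1/2}$. We also do not know the smallest $M\ge2$ for which $M$ schedules give a finite factor; it lies between $4$ and $26$.

Second, Proposition 1 concerns weak responses, exact timing, and the limit $n\to\infty$ for a fixed design. The factor $\Gamma$ is discontinuous in $\mathbf w$, and we have not analyzed timing errors. Statement (P6) is the more relevant guarantee on a finite frequency band.

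Third, we have not treated pooling across subjects with unknown, unequal latencies. If the latencies are known, the pooled Gram matrix is an average of unitary conjugates of $\mathbf G(\xi)$, so convexity shows that the pooled factor is at most $\Gamma(\mathbf w)$. Our upper bounds on the factor then persist. The lower bounds need not, because unequal latencies act as additional schedules.

# Supplementary Materials

## A Proof of Proposition 1

The kernel and the prior below follow Pinsker (1980). Put

$$
K(\xi)\equiv(1-|\xi|^s)_+,\qquad c_s\equiv\int K^2=\frac{4s^2}{(s+1)(2s+1)}.
$$

For a number $g\in(0,\infty)$, define $\sigma^2$ and $h$ by

$$
\sigma^2\equiv\frac{aMg}{nR},\qquad h^{2s+1}\equiv\frac{c_s\sigma^2}{2sL}. \tag{7}
$$

Direct substitution gives

$$
Lh^{2s}+\frac{c_s\sigma^2}{h}=\frac{2s}{s+1}\,\frac{\sigma^2}{h}=g^{2s/(2s+1)}\psi_n. \tag{8}
$$

### A.1 Upper bound

By scale invariance, we may take $\tau=1$. We may also assume $\Gamma<\infty$.

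A *filter* is a matrix whose entries are finite complex combinations of shifts $S^u$, with $u$ in the additive group generated by the $w_{r,m}$. Its Fourier multiplier is a Laurent polynomial in the entries of $\mathbf E(\xi)$, and so is a function on $\mathbb H$. Write $|P|^2\equiv\mathbb E\|P(\mathbf Z)\|_F^2$. Let $\mathcal E\equiv(S^{w_{r,m}})_{r,m}$, and let $\Pi$ denote restriction to $[0,1]$.

We first find a filter $H$ such that $\Pi H\mathcal E\mathbf f=\mathbf f$ whenever $\mathbf f$ vanishes outside $[0,1]$. Since $\Gamma<\infty$, some $M\times M$ submatrix of $\mathcal E$ has a nonzero determinant $\Delta$. Its adjugate recovers $\Delta\mathbf f$ from $\mathcal E\mathbf f$. Factoring out the smallest shift, write $\Delta=cS^u(1-D)$, where $c\ne0$ and $D$ contains only strictly positive shifts. Then

$$
c^{-1}S^{-u}(1+D+\dots+D^{k-1})\Delta\mathbf f=\mathbf f-D^k\mathbf f .
$$

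For large $k$, the term $D^k\mathbf f$ vanishes on $[0,1]$. This defines $H$, which is a bounded operator on $L^2$.

Next, the function $\mathbf Z^+\equiv(\mathbf Z^{\mathsf H}\mathbf Z)^{-1}\mathbf Z^{\mathsf H}$ satisfies $|\mathbf Z^+|^2=M\Gamma/R$ by (3). Laurent polynomials are dense in $L^2(\mathbb H)$, so for any $\epsilon>0$ there is a filter $P$ with $|P-\mathbf Z^+|\le\epsilon$. The filter $Q\equiv\mathbf I-P\mathcal E$ has multiplier $(\mathbf Z^+-P)\mathbf Z$. Hence $|Q|\le\epsilon\sqrt{RM}$.

Let $y_r$ be the signed measure $n^{-1}\sum_i\mathrm dN_{i,r}-a\,\mathrm dt$ on the window, extended by zero. By (A1), the mean of $\mathbf y=(y_r)$ has density $\mathcal E\mathbf f$. Let $k_h$ have Fourier transform $K(h\xi)$, and define

$$
\hat{\mathbf f}\equiv\Pi\big\{k_h*(P\mathbf y+Q\Pi H\mathbf y)\big\}.
$$

Taking the real part can only reduce its loss. Its mean is $\Pi\{k_h*(P\mathcal E\mathbf f+Q\mathbf f)\}=\Pi(k_h*\mathbf f)$, so its integrated squared bias is at most $Lh^{2s}$.

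To bound the variance, put $\kappa_{m,t}\equiv k_h(t-\cdot)\mathbf e_m$. Then $\hat f_m(t)$ is the pairing of $\mathbf y$ with $P^*\kappa_{m,t}+H^*\Pi Q^*\kappa_{m,t}$, where the stars denote $L^2$ adjoints. Its variance is at most $(a+M/\log n)/n$ times the squared $L^2$ norm of this function. By Plancherel's theorem and the Riemann–Lebesgue lemma, as $h\to0$,

$$
h\sum_m\|P^*\kappa_{m,t}\|_2^2=h\int\|P(\mathbf E(\xi))\|_F^2\,K(h\xi)^2\,\mathrm d\xi\longrightarrow c_s|P|^2 .
$$

The same holds for $Q$, and neither expression depends on $t$. Integrating over $t\in[0,1]$ bounds the risk, uniformly on $\mathcal F_n$, by

$$
Lh^{2s}+\frac{ac_s}{nh}\Big\{(M\Gamma/R)^{1/2}+\epsilon+\epsilon\|H\|\sqrt{RM}\Big\}^2\{1+o(1)\}.
$$

Choose $h$ by (7) with $g=\Gamma$. Since $H$ does not depend on $\epsilon$, letting $n\to\infty$ and then $\epsilon\downarrow0$ proves (P1), by (8).

### A.2 Lower bound

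Fix $\epsilon,\eta\in(0,1)$. The function $F(\xi)\equiv M^{-1}\operatorname{tr}\{\mathbf G(\xi)+\epsilon\mathbf I\}^{-1}$ is almost periodic and Lipschitz. The sequence $\{F(\tau l)\}_{l\ge1}$ therefore has a Cesàro mean $g_\tau>0$, and $g_\tau\to\Gamma_\epsilon$ as $\tau\downarrow0$. Define $\sigma^2$ and $h$ by (7) with $g=g_\tau$. In this subsection, constants may depend on everything except $n$.

*The prior.* For each integer $l$ with $\eta\le hl<1$, take an orthonormal basis of eigenvectors $\mathbf u$ of $\mathbf G(\tau l)$. Form the functions

$$
\sqrt2\operatorname{Re}(\mathbf ue^{\mathrm j2\pi lt})\quad\text{and}\quad\sqrt2\operatorname{Im}(\mathbf ue^{\mathrm j2\pi lt}).
$$

Enumerate all of them as $\mathbf b_\nu$, with frequency $l_\nu$ and eigenvalue $\gamma_\nu\in[0,M]$. They are orthonormal in $L^2([0,1];\mathbb R^M)$, and $|\mathbf b_\nu(t)|^2\le2$.

Choose a smooth function $\omega$ with values in $[0,1]$, supported in $(0,1)$, such that $\int_0^1(1-\omega)\le\eta/2$. Set

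$$
\mathbf f=\omega\sum_\nu\beta_\nu\mathbf b_\nu,\qquad\beta_\nu=\sigma_\nu\zeta_\nu,\qquad
\sigma_\nu^2\equiv\frac{a}{nR(\gamma_\nu+\epsilon)}\,\frac{1-(hl_\nu)^s}{(hl_\nu)^s}.
$$

The $\zeta_\nu$ are independent, with a common smooth compactly supported density that has mean zero, variance one and Fisher information at most $1+\eta$. Such a density is obtained by smoothly truncating and rescaling a Gaussian.

There are $O(h^{-1})$ coefficients, each of size $O(n^{-1/2})$. Thus every draw satisfies

$$
\|\mathbf f\|_\infty=O(n^{-1/6}),\qquad \|\mathbf f\|_2^2=O\{(nh)^{-1}\}. \tag{9}
$$

All frequencies are at least $\eta/h$, so Leibniz's rule bounds the Sobolev functional of $\mathbf f$ by $\{1+O(h)\}\sum_\nu l_\nu^{2s}\beta_\nu^2$. The mean of this sum is asymptotic to

$$
2\sigma^2h^{-2s-1}\int_\eta^1x^s(1-x^s)\,\mathrm dx,
$$

which by (7) is a constant strictly smaller than $L$. Its variance is $O(h)$, because it has $O(h^{-1})$ independent terms of size $O(h)$. Hence $\mathbf f\in\mathcal F_n$ with probability tending to one.

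*The Bayes risk.* By (9), all intensities are at least $a/(1+\eta)$ for large $n$. The Fisher information for $\beta_\nu$ then satisfies

$$
I_\nu\le\frac{(1+\eta)n}{a}\sum_r\Big\|\sum_mS^{\tau w_{r,m}}(\omega b_{\nu,m})\Big\|_2^2 .
$$

Replacing each shifted copy of $\omega$ by $\omega$ changes each norm by at most

$$
\delta_\tau\equiv\sqrt2M\max_{r,m}\|S^{\tau w_{r,m}}\omega-\omega\|_2,
$$

which tends to zero with $\tau$. After this replacement, the average of the squared norms over $r$ is at most $\mathbf u^{\mathsf H}\mathbf G(\tau l_\nu)\mathbf u=\gamma_\nu$. For small $\tau$, we have $(\sqrt{\gamma_\nu}+\delta_\tau)^2\le\gamma_\nu+\epsilon$ for all $\nu$. Therefore

$$
I_\nu\le(1+\eta)nR(\gamma_\nu+\epsilon)/a .
$$

The van Trees inequality (Gill and Levit, 1995) states that the Bayes risk for a smooth function $\chi(\beta)$ of a scalar parameter is at least $(\mathbb E\chi')^2/(\mathbb EI+J)$, where $J$ is the Fisher information of the prior. Apply it to $\chi=\langle\mathbf f,\mathbf b_\nu\rangle$, conditionally on the other coefficients. Here $\chi'=\int\omega|\mathbf b_\nu|^2\ge1-\eta$ and $J\le(1+\eta)\sigma_\nu^{-2}$. Summing over $\nu$ with Bessel's inequality, we find that every estimator has Bayes risk at least

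$$
\frac{(1-\eta)^2}{1+\eta}\sum_\nu\frac{a\{1-(hl_\nu)^s\}}{nR(\gamma_\nu+\epsilon)}
\sim\frac{(1-\eta)^2}{1+\eta}\,\frac{2\sigma^2}{h}\int_\eta^1(1-x^s)\,\mathrm dx. \tag{10}
$$

*The minimax risk.* Project any estimator onto an $L^2$ ball of squared radius $O\{(nh)^{-1}\}$ that contains all draws. This does not increase its loss on the support of the prior. The event $\mathbf f\notin\mathcal F_n$ then contributes $o\{(nh)^{-1}\}$ to its Bayes risk. Hence (10) is also an asymptotic lower bound on $\mathcal R_n(\tau\mathbf w)$.

Divide by $\psi_n$ and use (8). Let $n\to\infty$, then $\tau\downarrow0$, and finally $\eta,\epsilon\downarrow0$. This gives the lower bound in (P2), and (P1) gives the matching upper bound. $\square$

## B Proof of Proposition 2

We first prove (P3). Fix $m\ne m'$ and put $\varphi\equiv R^{-1}\sum_rZ_{r,m}\overline{Z_{r,m'}}$. Projecting on column $m'$ alone gives $d_m^2\le R(1-|\varphi|^2)$, so

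$$
R\,\mathbb E\,d_m^{-2}\ge\sum_{k\ge0}\mathbb E|\varphi|^{2k}.
$$

Let $\delta_r\equiv w_{r,m}-w_{r,m'}$. The quantity $R^{2k}\mathbb E|\varphi|^{2k}$ counts the pairs of sequences $(r_i),(r_i')\in[R]^k$ with $\sum_i\delta_{r_i}=\sum_i\delta_{r_i'}$. These include all pairs that are rearrangements of each other, and the number of those is $R^{2k}\mathbb E|\mu_R|^{2k}$. Hence $\Gamma\ge\theta_R$ by (3). If $M=2$ and the $\delta_r$ are rationally independent, both comparisons are equalities. The terms $k=0,1$ in (4) give $\theta_R\ge1+R^{-1}$.

We turn to (P4). The differences $w_{r,m}-w_{r,1}$ are almost surely rationally independent. Multiplying rows by phases does not change the $d_m$, so we may take all entries of $\mathbf Z$ to be independent and uniform on the circle. Then $\Gamma=R\,\mathbb E\,d_1^{-2}$ depends only on $M$ and $R$.

Let $\mathbf z$ be the first column and $\mathbf A$ the matrix of the other columns. Almost surely $\mathbf A$ has rank $M-1$, so $\mathbb E(d_1^2\mid\mathbf A)=R-M+1$. Jensen's inequality gives $\Gamma\ge R/(R-M+1)$.

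For $M=2$, the finiteness criterion follows from (P3) and Lemma 1. Assume from now on that $M\ge3$.

Suppose $R=M$, and let $\zeta\equiv e^{\mathrm j2\pi/M}$. At $\mathbf A=(\zeta^{rk})_{r\in[M],k\in[M-1]}$, we have $\det\mathbf Z=c\sum_rz_r$ with $c\ne0$. This vanishes at $z_r=\zeta^r$. Its derivatives with respect to the arguments of the $z_r$ are $\mathrm jc\zeta^r$, and they span $\mathbb C$ over $\mathbb R$. Thus the real and imaginary parts of $\det\mathbf Z$ can be taken as two local coordinates on the torus, and $|\det\mathbf Z|^{-2}$ is not locally integrable. Near this point, $d_1\le C|\det\mathbf Z|$. Hence $\Gamma=\infty$.

Suppose $R\ge M+1$. Deleting rows can only decrease $d_1$, so it suffices to treat $R=M+1$. Choose a set $I$ of $M-1$ rows that maximizes $|\det\mathbf A_I|$, and let $r,r'$ be the remaining rows. By Cramer's rule, the column space of $\mathbf A$ is defined by two equations

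$$
z_r=\ell(\mathbf z_I),\qquad z_{r'}=\ell'(\mathbf z_I),
$$

where the linear forms $\ell,\ell'$ have coefficients of modulus at most one. For $\delta\le1$, the event $d_1\le\delta$ therefore implies

$$
|z_r-\ell(\mathbf z_I)|\le\sqrt M\delta,\qquad |z_{r'}-\ell'(\mathbf z_I)|\le\sqrt M\delta,\qquad |p_I|\le C\delta, \tag{11}
$$

where $p_I\equiv|\det\mathbf A_I|^2\{|\ell(\mathbf z_I)|^2-1\}$.

The function $p_I$ is a trigonometric polynomial in $(\mathbf A,\mathbf z_I)$. It is not identically zero, because $\ell$ almost surely has $M-1\ge2$ nonzero coefficients, so that $|\ell(\mathbf z_I)|$ is not constant.

Any nonzero trigonometric polynomial $p$ satisfies $\mathbb P(|p|\le\delta)\le C\delta^\kappa$ for some $\kappa>0$. This follows by induction on the number of variables. Indeed, if $p$ has degree $D\ge1$ in the last variable after clearing negative powers, then $|p|\le\delta$ forces either its leading coefficient to have modulus at most $\delta^{1/2}$, or the last variable to lie within $\delta^{1/(2D)}$ of one of $D$ roots.

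Given $(\mathbf A,\mathbf z_I)$, the first two events in (11) are independent and each has probability $O(\delta)$. Summing over the finitely many sets $I$ gives $\mathbb P(d_1\le\delta)=O(\delta^{2+\kappa})$ for some $\kappa>0$. Hence $\mathbb E\,d_1^{-2}<\infty$. $\square$

## C Proof of Proposition 3

Write $x_d\equiv e^{-\mathrm j2\pi\xi t_d}$ for $d\in\mathbb F_q$, and put $x_\infty\equiv1$ and $\mu\equiv q^{-1}\sum_{d\in\mathbb F_q}x_d$. For $d\in\mathbb F_q\cup\{\infty\}$, let $\mathbf B_d$ be the $0$–$1$ matrix that records whether two points lie on a common line of slope $d$. Its diagonal entries are one. With $\star$ listed first,

$$
\mathbf E(\xi)=\begin{pmatrix}1&\mathbf 1^\top\\ \mathbf 1&\mathbf C\end{pmatrix},\qquad
\mathbf C=\mathbf B_\infty+\sum_{d\in\mathbb F_q}x_d(\mathbf B_d-\mathbf I).
$$

Let $V_d$ be the space of functions on $\mathbb F_q^2$ that sum to zero and are constant on the lines of slope $d$. It has dimension $q-1$. Lines of different slopes meet exactly once. It follows that the $q+1$ spaces $V_d$ are mutually orthogonal, and that $\mathbf B_d$ acts as $q$ on $V_d$ and as zero on $V_{d'}$ for $d'\ne d$. Counting dimensions shows that these spaces span $\mathbf 1^\perp$.

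Consequently, $\mathbf C$ acts on $V_d$ as the scalar $q(x_d-\mu)$, including for $d=\infty$. Also $\mathbf C\mathbf 1=\lambda\mathbf 1$ with $\lambda\equiv q\{1+(q-1)\mu\}$. In the orthonormal basis $\mathbf e_\star,\ \mathbf 1/q$, the remaining block of $\mathbf E(\xi)$ is

$$
\begin{pmatrix}1&q\\ q&\lambda\end{pmatrix},\qquad\text{with determinant } q(q-1)(\mu-1).
$$

Since $R=M$, we obtain

$$
\frac1M\operatorname{tr}\mathbf G(\xi)^{-1}=\|\mathbf E(\xi)^{-1}\|_F^2
=\frac{q-1}{q^2}\sum_{d\in\mathbb F_q\cup\{\infty\}}\frac1{|x_d-\mu|^2}+\frac{1+2q^2+|\lambda|^2}{q^2(q-1)^2|1-\mu|^2}. \tag{12}
$$

If $|\mu|\le\rho$, then $|x_d-\mu|\ge1-\rho$ and $|\lambda|\le q(q-1)\{\rho+(q-1)^{-1}\}$. Substituting these bounds in (12) proves (P6).

For (P5), identity (12) holds for $\mathbf Z$, with the $x_d$, $d\in\mathbb F_q$, independent and uniform. The law of $\mu$ is rotation invariant. Expanding in powers of $\mu$ and averaging over its argument gives

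$$
\mathbb E|1-\mu|^{-2}=\theta_q,\qquad
\mathbb E\Big|\frac{\lambda}{q(1-\mu)}\Big|^2=\mathbb E\Big|1+q\sum_{k\ge1}\mu^k\Big|^2=1+q^2(\theta_q-1).
$$

For $d\in\mathbb F_q$, we have $x_d-\mu=\frac{q-1}{q}x_d(1-\mu')$, where $\mu'$ has the law of $\mu_{q-1}$. Hence

$$
\mathbb E|x_d-\mu|^{-2}=\frac{q^2}{(q-1)^2}\,\theta_{q-1}.
$$

Taking expectations in (12) yields the exact formula in (6). Lemma 1 gives finiteness for $q\ge5$. It also shows that the four terms equal $1+2/q$, $1/q$, $0$ and $1/q$, each up to $O(q^{-2})$. $\square$

## D Proof of Proposition 4

Write $\gamma(k)\equiv\Gamma^*(k,k)$. The lower bound in (P7) is (P3).

For the upper bounds, take an $R\times R$ design and keep the $M$ columns with the smallest values of $\mathbb E\,d_m^{-2}$. Removing the other columns can only increase the remaining distances. By (3), it follows that $\Gamma^*(M,R)\le\gamma(R)$. Thus (P8) follows from (P5). Lemma 2 shows that $\gamma(R)<\infty$ for $R\ge1153$, so it remains to prove $\gamma(R)=1+O(R^{-1/15})$ as $R\to\infty$.

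By Bertrand's postulate, choose a prime $q\in[R^{1/15},2R^{1/15}]$, and put

$$
b\equiv q^2+1,\qquad x\equiv\Big(\frac{R-1153}{b}-1\Big)^{1/2}\asymp R^{13/30}.
$$

Baker et al. (2001) prove that $[x-x^{0.525},x]$ contains a prime for all large $x$. Let $p$ be such a prime, and put $c\equiv p^2+1$ and $u\equiv R-bc$. Then

$$
1153\le u=1153+b(x^2-p^2)\le1153+2bx^{1.525}.
$$

Therefore $u/c=O(bx^{-0.475})=O(R^{-0.0725})$. In particular, $u\le c$ for large $R$.

By (P5), both $\gamma(b)$ and $\gamma(c)$ are $1+O(R^{-1/15})$. By Lemma 2, both $\gamma(b+1)$ and $\gamma(u)$ are $O(\log^2R)$. Lemma 3 now gives

$$
\gamma(R)\le1+O(R^{-1/15})+O(R^{-0.0725}\log^2R)+O(R^{-2/15}\log^4R).
$$

Since $0.0725>1/15$, this proves (P7). $\square$

## E Auxiliary lemmas

**Lemma 1.** *We have $\theta_R<\infty$ if and only if $R\ge4$. Moreover, $\theta_R=1+R^{-1}+O(R^{-2})$ as $R\to\infty$.*

*Proof.* The moment $\mathbb E|\mu_R|^{2k}$ is the probability that two independent uniform words in $[R]^k$ are rearrangements of each other. For fixed $R\ge2$, it is asymptotic to $R^{R/2}(4\pi k)^{-(R-1)/2}$ as $k\to\infty$ (Richmond and Shallit, 2009). This proves the first claim. It also gives

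$$
\mathbb E(1-|\mu_6|^2)^{-2}=\sum_{k\ge0}(k+1)\,\mathbb E|\mu_6|^{2k}<\infty .
$$

For $R\ge6$, the variable $\mu_R$ is the average of the means over all six-element subsets of $[R]$. By convexity, $\mathbb E(1-|\mu_R|^2)^{-2}$ is therefore bounded uniformly in $R\ge6$. Finally, $\mathbb E|\mu_R|^8\le24R^{-4}$, so the Cauchy–Schwarz inequality gives

$$
\theta_R-1-R^{-1}=\mathbb E\frac{|\mu_R|^4}{1-|\mu_R|^2}=O(R^{-2}).\qquad\square
$$

**Lemma 2 (gluing).** *There is an absolute constant $C$ such that $\gamma(k)\le C\log^2k$ for all $k\ge1153$.*

*Proof.* Let $\mathbf J$ denote an all-ones matrix. Block elimination shows that, for invertible $\mathbf N$,

$$
\mathbf Z=\begin{pmatrix}1&\mathbf 1^\top\\ \mathbf 1&\mathbf J+\mathbf N\end{pmatrix}
\quad\Longrightarrow\quad
\mathbf Z^{-1}=\begin{pmatrix}1+\mathbf 1^\top\mathbf N^{-1}\mathbf 1&-\mathbf 1^\top\mathbf N^{-1}\\ -\mathbf N^{-1}\mathbf 1&\mathbf N^{-1}\end{pmatrix}. \tag{13}
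$$

Take plane designs $\mathbf Z_1,\dots,\mathbf Z_\ell$ of orders $q_i^2+1$, with $q_i\ge5$, in disjoint sets of variables. Each has the form (13) with some block $\mathbf N_i$. Let $\mathbf Z$ correspond to $\mathbf N=\mathbf N_1\oplus\dots\oplus\mathbf N_\ell$. It is a delay matrix of order $1+\sum_iq_i^2$.

By (13), $\mathbf Z^{-1}$ is the sum of the matrices $\mathbf Z_i^{-1}$, padded with zeros, minus $(\ell-1)\mathbf e_\star\mathbf e_\star^\top$. Minkowski's inequality and (P5) give

$$
\Gamma(\mathbf Z)^{1/2}\le\sum_i\Gamma(\mathbf Z_i)^{1/2}+\ell-1=O(\ell).
$$

It remains to write each integer $v\ge1152$ as a sum of $O(\log v)$ squares of primes that are at least $5$. While $v-1152\ge100$, use Bertrand's postulate to subtract the square of a prime between $\frac12\sqrt{v-1152}$ and $\sqrt{v-1152}$. Each step multiplies $v-1152$ by at most $3/4$ and keeps it nonnegative. The final value lies in $[1152,1252)$. It is a nonnegative integer combination of $25$ and $49$, as is every integer that is at least $24\cdot48=1152$. $\square$

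**Lemma 3 (truncated product).** *For positive integers $b,c,u$ with $u\le c$,*

$$
\gamma(bc+u)\le\gamma(c)\Big\{\gamma(b)+\frac uc\,\gamma(b+1)\Big\}+\frac{\gamma(b+1)}{b+1}\{\gamma(u)+\gamma(c)\}.
$$

*Proof.* We may assume that the right side is finite. Take square delay matrices $\mathbf X,\mathbf X',\mathbf U,\mathbf Y$ of orders $b,\ b+1,\ c,\ u$, with finite factors and in disjoint sets of variables. Take further independent uniform phases $\zeta_k$ for $u<k\le c$.

Put $\alpha_k\equiv\|\mathbf e_k^\top\mathbf U^{-1}\|^2$. After permuting the columns of $\mathbf U$ and the rows of $\mathbf X'$, we may assume that

$$
\sum_{k\le u}\mathbb E\alpha_k\le\frac uc\,\Gamma(\mathbf U),\qquad
\mathbb E\|\mathbf X'^{-1}\mathbf e_{b+1}\|^2\le\frac{\Gamma(\mathbf X')}{b+1}. \tag{14}
$$

We define $\mathbf Z$ as a linear map. Its input is $\boldsymbol\phi=(\boldsymbol\phi_1,\dots,\boldsymbol\phi_c)$, where $\boldsymbol\phi_k\in\mathbb C^{b+1}$ for $k\le u$ and $\boldsymbol\phi_k\in\mathbb C^b$ for $k>u$. Put $\mathbf g_k\equiv\mathbf X'\boldsymbol\phi_k$ for $k\le u$, and $\mathbf g_k\equiv\mathbf X\boldsymbol\phi_k$ for $k>u$. The output is

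$$
\mathbf y_i=\mathbf U\,(g_{k,i})_{k\in[c]}\quad(i\in[b]),\qquad
\mathbf y_{b+1}=\mathbf Y\Big\{(g_{k,b+1})_{k\in[u]}+\mathbf e_1\sum_{k>u}\zeta_kg_{k,1}\Big\}.
$$

Each entry of $\mathbf Z$ has one of the forms

$$
U_{lk}X'_{ij},\qquad U_{lk}X_{ij},\qquad Y_{lk}X'_{b+1,j},\qquad Y_{l1}\zeta_kX_{1j}.
$$

Thus $\mathbf Z$ is a delay matrix of order $bc+u$. It is almost surely invertible, since

$$
g_{k,i}=(\mathbf U^{-1}\mathbf y_i)_k\quad(i\le b),\qquad
g_{k,b+1}=(\mathbf Y^{-1}\mathbf y_{b+1})_k-\mathbf 1(k=1)\sum_{k'>u}\zeta_{k'}g_{k',1}.
$$

Now let $\mathbf y$ be an independent standard complex Gaussian vector, so that $\Gamma(\mathbf Z)=\mathbb E\|\boldsymbol\phi\|^2$. Condition on the four matrices, and average over $\mathbf y$ and the $\zeta_k$. For each $k$, the coordinates of $\mathbf g_k$ are then uncorrelated. The first $b$ coordinates have variance $\alpha_k$. For $k\le u$, the last coordinate has variance

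$$
\|\mathbf e_k^\top\mathbf Y^{-1}\|^2+\mathbf 1(k=1)\sum_{k'>u}\alpha_{k'} .
$$

These last variances sum to at most $\|\mathbf Y^{-1}\|_F^2+\|\mathbf U^{-1}\|_F^2$. Apply $\mathbf X^{-1}$ or $\mathbf X'^{-1}$ to each $\mathbf g_k$. By the independence of the four matrices,

$$
\Gamma(\mathbf Z)\le\Gamma(\mathbf X)\Gamma(\mathbf U)+\Gamma(\mathbf X')\sum_{k\le u}\mathbb E\alpha_k+\mathbb E\|\mathbf X'^{-1}\mathbf e_{b+1}\|^2\,\{\Gamma(\mathbf Y)+\Gamma(\mathbf U)\}.
$$

Substituting (14) and taking the infimum over the four matrices completes the proof. $\square$
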